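# THE TURNPIKE PROPERTY OF FINITE DYNAMIC ZERO-SUM GAMES CAN FAIL ON AN ARBITRARY COMPACT SET OF PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the asymptotic turnpike hypothesis can be weakened in Zaslavski's turnpike theorem for discrete-time zero-sum games in pure open-loop strategies. For each $d$ we construct two finite state spaces on which every compact set $K\subset[0,1]^d$ is exactly the set of parameters where some affine family of games, with a common and unique stationary saddle point, fails to have the turnpike property. Outside $K$ the property holds and is stable, but the time spent by optimal pairs away from the turnpike can exceed any prescribed locally bounded function of the parameter. For costs in $\mathbb Z[\sqrt2]$ on suitable fixed finite spaces, the turnpike property is undecidable, and when it holds this time has no computable bound in terms of the height of the costs.

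2020 *Mathematics Subject Classification.* 91A25, 91A05, 49J99, 03D35.

*Key words and phrases.* Dynamic game, turnpike property, undecidability, zero-sum game.

## 1. Introduction

A turnpike theorem asserts that solutions of a dynamic optimization problem with a long horizon stay most of the time near one steady state. We refer to [13] for a survey and to [7, 12, 14] for zero-sum games. In optimal control the known sufficient conditions are also necessary under natural assumptions; see, for instance, [4].

Zaslavski [15] proved a turnpike theorem for zero-sum games with no convex-concave structure, and continued their study in [16]. The hypothesis of [15], the asymptotic turnpike property, concerns the two control problems obtained by freezing one of the players at a stationary saddle point. It is natural to look for a weaker condition which is necessary and sufficient, and for estimates of the constants in the theorem under such a condition. We show that neither can be given effectively, even when both players have finitely many states.

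Let $X$ and $Y$ be nonempty finite sets with the discrete metric, and fix $x_*\in X$, $y_*\in Y$. These symbols also denote the corresponding constant sequences. Let $C$ be the space of functions $f:X\times X\times Y\times Y\to\mathbb R$ with the maximum norm. Put $f_*=f(x_*,x_*,y_*,y_*)$ and, for sequences $x=\{x_t\}\subset X$ and $y=\{y_t\}\subset Y$,
$$I^f_{a,b}(x,y)=\sum_{t=a}^{b-1}f(x_t,x_{t+1},y_t,y_{t+1}).$$
The first player minimizes this sum and the second maximizes it.

Let $M\ge0$. A pair $(x,y)$ on $[a,b]$ is *$(f,M)$-good* if
$$I^f_{a,b}(x,y')-M\le I^f_{a,b}(x,y)\le I^f_{a,b}(x',y)+M$$
for all $x'$, $y'$ with the same endpoints as $x$, $y$ respectively. If $M=0$, the pair is *$(f)$-optimal*. Both properties pass to subintervals. A pair on $[0,\infty)$ is $(f)$-optimal if its restrictions to finite intervals are. A change of endpoints affects at most two terms of the sum, so an $(f,M)$-good pair satisfies
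$$I^f_{a,b}(x,y')-I^f_{a,b}(x',y)\le 2M+8\|f\|\quad\text{for arbitrary }x',y'.\tag{1.1}$$

Let $S(f)$ be the set of saddle points of the function $(\xi,\eta)\mapsto f(\xi,\xi,\eta,\eta)$. We write $f\in\mathcal A_*$ if $(x_*,y_*)\in S(f)$ and there is $c>0$ such that
$$I^f_{0,T}(x_*,y)-c\le Tf_*\le I^f_{0,T}(x,y_*)+c\quad\text{for all }T,x,y.\tag{1.2}$$
The class $\mathcal A$ of [15] is the union of the convex cones $\mathcal A_*$ over all choices of $(x_*,y_*)$.

A function $f\in\mathcal A_*$ has the *asymptotic turnpike property* (ATP) if $S(f)=\{(x_*,y_*)\}$ and
$$\sup_T\,[I^f_{0,T}(x,y_*)-Tf_*]<\infty\ \Rightarrow\ x_t\to x_*,\qquad
\inf_T\,[I^f_{0,T}(x_*,y)-Tf_*]>-\infty\ \Rightarrow\ y_t\to y_*.\tag{1.3}$$

Let $N(f,M)$ be the supremum, over all $T$ and all $(f,M)$-good pairs on $[0,T]$, of the number of times $t$ with $(x_t,y_t)\ne(x_*,y_*)$. We consider a turnpike property and a strong turnpike property:

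(TP) $N(f,M)<\infty$ for every $M\ge0$;

(STP) there is a natural number $L$ such that every $(f)$-optimal pair on an interval $[0,T]$ satisfies $(x_t,y_t)=(x_*,y_*)$ for $L\le t\le T-L$.

In (STP) it suffices to consider $T=2L$.

For finite spaces, [15, Theorem 1.8] says the following. If $f$ has (ATP), then for each $M$ the numbers $N(g,M)$ are bounded as $g$ ranges over a neighborhood of $f$ in $\mathcal A$. The same conclusion follows from (STP), as we show in Section 2.

**Proposition 1.1.** *Let $f\in C$ have (STP). Then there are $\delta,c>0$ such that each $g\in C$ with $\|g-f\|\le\delta$ has (STP) and satisfies $N(g,M)\le c(1+M)$ for all $M\ge0$.*

An *admissible family* is a family
$$f_s=g_0+s_1g_1+\dots+s_dg_d,\qquad s\in[0,1]^d,$$
with $g_0,\dots,g_d\in C$, such that $f_s\in\mathcal A_*$ and $S(f_s)=\{(x_*,y_*)\}$ for every $s$. It is *defined over $\mathbb Z[\sqrt2]$* if all $g_j$ take values in this ring. A function has *height at most $H$*, where $H\ge1$, if its values have the form $p+q\sqrt2$ with integers $|p|,|q|\le H$.

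The next two elementary propositions, proved in Section 3, serve for comparison with our theorems.

**Proposition 1.2.** *If one member of an admissible family has (ATP), then $f_s$ has (ATP) for all $s\in(0,1)^d$. If $Y$ is a singleton, then each $f\in\mathcal A_*$ with (TP) has (ATP).*

**Proposition 1.3.** *There is a constant $c$, depending only on $|X|$ and $|Y|$, such that the following assertions hold for all $f\in\mathcal A_*$ of height at most $H$ and all $M\ge0$.*

1. *If $f$ has (ATP), then $N(f,M)\le cH(H+M)$.*
2. *If $f$ is integer-valued and has (TP), then $N(f,M)\le c(H+M)^{|X|+|Y|}$.*

We say that a pair *avoids the turnpike* if $x_t\ne x_*$ for every $t$. An admissible family *realizes* a set $K\subset[0,1]^d$ if

(i) for each $s\notin K$ the function $f_s$ has (STP);

(ii) for each $s\in K$ some $(f_s)$-optimal pair on $[0,\infty)$ avoids the turnpike.

Thus outside $K$ the whole conclusion of [15, Theorem 1.8] holds, including stability, while on $K$ we have $N(f_s,0)=\infty$. By Proposition 1.1 a realized set is closed. Our main result shows that there is no other restriction.

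**Theorem 1.4.** *For each natural number $d$ there are finite sets $X$, $Y$ and points $x_*$, $y_*$ with the following property. Let $K\subset[0,1]^d$ be closed and let $\phi:[0,1]^d\setminus K\to\mathbb N$ be locally bounded. Then $K$ is realized by an admissible family such that, for each $s\notin K$, some $(f_s)$-optimal pair on $[0,\phi(s)]$ avoids the turnpike.*

For example, along a segment of games the turnpike property may fail exactly on a Cantor set of measure close to one. In particular, on these spaces no finite Boolean combination of polynomial inequalities in the costs characterizes (TP).

By a *box* we mean a product of bounded open intervals with rational endpoints. A set $K\subset[0,1]^d$ is *effectively closed* if it is obtained from $[0,1]^d$ by removing a recursively enumerable family of boxes.

**Theorem 1.5.** *A set $K\subset[0,1]^d$ is realized, on some finite spaces, by an admissible family defined over $\mathbb Z[\sqrt2]$ if and only if it is effectively closed.*

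**Theorem 1.6.** *There are finite sets $X$, $Y$ and points $x_*$, $y_*$ for which the following assertions hold.*

1. *No algorithm decides whether a given $f\in\mathcal A_*$ with values in $\mathbb Z[\sqrt2]$ has (TP). The same is true for (STP).*
2. *Let $\Phi:\mathbb N\to\mathbb N$ be computable. For infinitely many $H$ there are $f,g\in\mathcal A_*$ such that $f$ has height at most $H$ and has (STP), some $(f)$-optimal pair on $[0,\Phi(H)]$ avoids the turnpike, $\|g-f\|\le1/\Phi(H)$, and $N(g,0)=\infty$.*

So if (ATP) is replaced by a necessary and sufficient condition, the quadratic bound of Proposition 1.3 gives way to no computable bound at all, and the stability radius has no computable lower bound. The same proposition shows that this growth of $N$ is impossible for integer costs.

The games that we construct do not have (ATP), so they are exceptional in the sense of the genericity theorem [15, Theorem 1.9]. Their state spaces are large, and we make no attempt to reduce them.

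The closest earlier results known to us concern max-plus matrices. For a finite set $\mathcal M$ of square matrices of one size, its max-plus joint spectral radius in the sense of [3] is
$$\rho(\mathcal M)=\lim_{T\to\infty}\frac1T\min_{A_0,\dots,A_{T-1}\in\mathcal M}\ \max_{y_0,\dots,y_T}\ \sum_{t<T}A_t(y_t,y_{t+1}).$$
Daviaud, Guillon and Merlet [3] proved that $\rho$ cannot be computed exactly if the entry $-\infty$ is allowed, and that it can if all entries are finite and rational. The games of [15] have no forbidden transitions, so the first of these results does not apply to them. Our construction shows that the second does not extend from $\mathbb Q$ to $\mathbb Q(\sqrt2)$.

**Corollary 1.7.** *It is undecidable whether $\rho(\mathcal M)=0$ for a given finite set $\mathcal M$ of matrices with all entries in $\mathbb Z[\sqrt2]$, even if their number and size are bounded by suitable constants.*

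Several ideas in the proofs come from earlier work. Aperiodic optimal play in finite models appears in [2] and [8, Example 4.7]. Miller [9] used irrational constants to simulate counters in bounded real variables. Starting a fresh computation inside every unbounded search is the idea of Hooper [5], and the traversal of a tree of configurations follows Sipser [11]. Lemma 6.2 is a deterministic form of the duality for markets with transaction costs [6].

Mortality problems for piecewise affine maps are known to be undecidable [1]. In our construction, however, the second player can only enforce bounds on accumulated sums. We therefore have to work with translations of a compact set, closed conditions and uncontrolled initial data. This is the main difficulty, and it is resolved in Section 5.

Section 4 encodes an open set by an automaton, Section 5 turns acceptance into the absence of infinite trajectories, and Section 6 constructs the game. Theorems 1.4, 1.5 and 1.6 are proved in Sections 7, 8 and 9.

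## 2. Proof of Proposition 1.1

For $g\in C$ and a pair $(x,y)$ put
$$\Gamma^g_{a,b}(x,y)=\max_{y'}I^g_{a,b}(x,y')-\min_{x'}I^g_{a,b}(x',y),$$
where $x'$, $y'$ agree with $x$, $y$ at $a$ and $b$. This number is nonnegative, vanishes exactly for $(g)$-optimal pairs, and is at most $2M$ for $(g,M)$-good pairs. Deviations on intervals with disjoint interiors can be made simultaneously. Hence the sum of $\Gamma^g$ over such subintervals of $[0,T]$ is at most $\Gamma^g_{0,T}$.

Let $L$ be given by (STP). Since $X$ and $Y$ are finite, there is $\gamma>0$ such that $\Gamma^f_{0,2L}(x,y)\ge\gamma$ whenever $(x_L,y_L)\neq(x_*,y_*)$. Put $\delta=\gamma/(8L)$. If $\|g-f\|\le\delta$, then $\Gamma^g_{0,2L}\ge\gamma/2$ for these pairs, so $g$ has (STP).

For a $(g,M)$-good pair on $[0,T]$, each residue class modulo $2L$ therefore contains at most $4M/\gamma$ times $t\in[L,T-L]$ with $(x_t,y_t)\ne(x_*,y_*)$. Thus $N(g,M)\le2L+8LM/\gamma$. This proves Proposition 1.1.

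## 3. Proofs of Propositions 1.2 and 1.3

*Proof of Proposition 1.2.* Let $f_{s'}$ have (ATP) and let $s\in(0,1)^d$. Write $s=\lambda s'+(1-\lambda)s''$ with $0<\lambda<1$ and $s''\in[0,1]^d$. The expressions in square brackets in (1.3) are linear in $f$. By (1.2) for $f_{s''}$, each premise of (1.3) for $f_s$ implies the same premise for $f_{s'}$. Hence $f_s$ has (ATP).

Let $Y$ be a singleton and let $f\in\mathcal A_*$ have (TP). If $x$ satisfies the first premise of (1.3), then by (1.2) the restrictions of $(x,y_*)$ to all intervals $[0,T]$ are $(f,M)$-good with the same $M$. Hence $x_t=x_*$ eventually. Applying this to constant sequences gives $S(f)=\{(x_*,y_*)\}$. ∎

*Proof of Proposition 1.3.* Put $n=|X|+|Y|$ and let $(x,y)$ be $(f,M)$-good on $[0,T]$.

1\. Give a transition $(\xi,\xi')$ in $X$ the weight $f(\xi,\xi',y_*,y_*)-f_*$, and a transition $(\eta,\eta')$ in $Y$ the weight $f_*-f(x_*,x_*,\eta,\eta')$. By (1.3) for periodic sequences, every simple cycle other than the loops at $x_*$ and $y_*$ has positive weight. This weight is $p+q\sqrt2$ with $|p|,|q|\le2Hn$. It is at least $1/(5Hn)$, because $|p^2-2q^2|\ge1$.

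Decompose each of $x$, $y$ into simple cycles and a simple path. Let $\nu$ be the total number of cycles other than the two loops. Since $\|f\|\le3H$, (1.1) gives
$$\frac{\nu}{5Hn}-6Hn\le I^f_{0,T}(x,y_*)-I^f_{0,T}(x_*,y)\le2M+24H.$$
The pair differs from $(x_*,y_*)$ at no more than $n(\nu+1)$ times, and assertion 1 follows.

2\. For $1\le t\le T$ define
$$u_t(\eta)=\max\{I^f_{0,t}(x,y'):y'_0=y_0,\ y'_t=\eta\}-I^f_{0,t}(x,y),$$
$$v_t(\xi)=I^f_{0,t}(x,y)-\min\{I^f_{0,t}(x',y):x'_0=x_0,\ x'_t=\xi\}.$$
These are integers in $[-2H,M+2H]$. Label the time $t$ by $(x_t,y_t,u_t,v_t)$. By dynamic programming, the label at $t+1$ is determined by the label at $t$ and by $(x_{t+1},y_{t+1})$. Moreover, a pair is $(f,M)$-good if and only if $u_T(y_T)\le M$ and $v_T(x_T)\le M$.

If two times with $(x_t,y_t)\ne(x_*,y_*)$ had the same label, repeating the segment between them would give $N(f,M)=\infty$. Hence $N(f,M)\le1+|X||Y|(M+4H+1)^n$. ∎

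## 4. Automata with registers on a circle

In Sections 4–6 we fix a recursively enumerable family $\mathcal B$ of boxes in $\mathbb R^d$ and denote its union by $U$. The parameter $s$ belongs to $[0,1]^d$. For a natural number $T$ we use the condition
$$\text{each box of $\mathcal B$ containing $s$ has a side of length at most }1/T.\tag{4.1}$$

Let $\mathbb T=\mathbb R/2\mathbb Z$, let $|u|\in[0,1]$ be the distance from $u\in\mathbb T$ to $0$, and let $\alpha\in\mathbb T$ be the class of $\sqrt2$. The positive multiples of $\alpha$ are dense. Since $|2l^2-p^2|\ge1$ for integers $l\ge1$ and $p$,
$$|l\alpha|\ge\frac1{2\sqrt2\,l+1}>\frac1{4l}.\tag{4.2}$$

An *automaton* with $k$ registers is a finite directed graph without loops or multiple edges. Its vertices are called *states*, and two distinct states are designated as initial and final. Each edge $(i,j)$ carries two objects:

- a *guard* $G_{ij}\subset\mathbb T^k$, defined by finitely many (possibly no) strict inequalities $a|c_\mu|<|c_\nu|$ with $a\in\{1,3\}$;
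- a *shift* $\sigma_{ij}\in\mathbb T^k$, whose coordinates are fixed integer combinations of $\alpha,s_1,\dots,s_d$.

A *step* leads from $(i,c)$ to $(j,c+\sigma_{ij})$, provided that $c\in G_{ij}$. An *accepting path* is a sequence of steps from the initial state, with an arbitrary $c$, to the final state. If one exists, we say that $s$ is *accepted*.

**Lemma 4.1.** *There is an automaton with $k\ge3$ registers which accepts $s$ if and only if $s\in U$. If (4.1) holds, then each of its accepting paths has more than $T$ steps.*

*Proof.* Let $R$ consist of the tuples $(n_1,\dots,n_d,l)$ of nonnegative integers such that $l\ge1$, each $n_j\alpha$ has a representative $a_j\in[0,1]$, and the closed cube with center $(a_1,\dots,a_d)$ and side $4|l\alpha|$ lies in a box of $\mathcal B$. The set $R$ is recursively enumerable.

We use the classical theorem on counter machines [10, Chapter 11]. It gives a finite program with $q\ge d+1$ nonnegative integer counters which, started from $(n_1,\dots,n_d,l,0,\dots,0)$, halts if and only if $(n_1,\dots,n_d,l)\in R$. Each instruction other than the halting one either increments a counter, or branches according to whether a counter is zero and decrements it if it is not.

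Take $k=q+2$. The register $c_{q+2}$ is never changed; put $\epsilon=|c_{q+2}|$. The only edge leaving the initial state has zero shift and the guard $|c_\mu|<\epsilon$, $\mu=1,\dots,q+1$. Operations on counter $\mu$ are represented as follows.

- An increment consists of two edges. The first adds $\alpha$ to $c_\mu$ and to $c_{q+1}$. The second checks that $3\epsilon<|c_{q+1}|$.
- A zero branch checks that $|c_\mu|<\epsilon$.
- A nonzero branch checks that $\epsilon<|c_\mu|$ and subtracts $\alpha$ from $c_\mu$.

After its first edge the automaton works in three stages. It increments the first $d+1$ counters any number of times, thereby choosing $(n_1,\dots,n_d,l)$. Next, for each $j\le d$, it subtracts $s_j$ from $c_j$, checks that $|c_j|<|c_{d+1}|$, and adds $s_j$ back. Finally it runs the program, whose halting instruction is the final state. Loops and multiple edges are removed by inserting intermediate states.

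Consider any path from the initial state. After $t$ completed increments, the checks of $c_{q+1}$ show that
$$|n\alpha|>2\epsilon\quad\text{for }1\le n\le t.\tag{4.3}$$
If counter $\mu$ has the value $n\in[0,t]$, then $|c_\mu-n\alpha|<\epsilon$. Thus $|c_\mu|<\epsilon$ if $n=0$, and $|c_\mu|>\epsilon$ otherwise. By induction the path follows the program correctly.

For an accepting path we therefore have $(n_1,\dots,n_d,l)\in R$. The second stage and (4.3) give
$$|a_j-s_j|=|n_j\alpha-s_j|<|l\alpha|+2\epsilon<2|l\alpha|,\qquad j=1,\dots,d.$$
Hence $s$ lies in a box of $\mathcal B$ whose sides are all longer than $4|l\alpha|$. So $s\in U$. If (4.1) holds, then (4.2) gives $l>T$, and the path has more than $T$ steps.

Conversely, let $s\in U$. Choose $l\ge1$ so that the closed cube with center $s$ and side $6|l\alpha|$ lies in a box of $\mathcal B$. Choose $n_j$ with $a_j\in[0,1]$ and $|a_j-s_j|<|l\alpha|$. This tuple belongs to $R$. Starting with $c_1=\dots=c_{q+1}=0$ and a sufficiently small $\epsilon>0$, we obtain an accepting path. ∎

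## 5. Auxiliary results

We now construct a system governed by closed conditions which has an infinite trajectory, from some initial position, exactly when $s$ is not accepted.

Extend the automaton of Lemma 4.1 by *restart states* $\rho_1,\dots,\rho_k$ and by the following edges, all with the guard $\mathbb T^k$:

- an edge from each nonfinal state $i\ne\rho_\mu$ to $\rho_\mu$, with shift $\alpha e_\mu$, where $e_\mu$ is a coordinate vector;
- an edge from each restart state to the initial state, with shift $0$;
- a loop at each nonfinal state, with shift $0$.

A path from a restart state to the final state yields an accepting path of the original automaton which is no longer. To obtain it, take the part after the last restart state and delete the loops.

Number the states $1,\dots,m$. If $(i,j)$ is not an edge, put $G_{ij}=\emptyset$ and $\sigma_{ij}=0$. For each $i$ fix an ordering $\pi_i(1),\dots,\pi_i(m)$ of the states such that
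$$\pi_i(1)\text{ and }\pi_i(m)\text{ are restart states different from }i.\tag{5.1}$$

A *node* is a triple $v=(i,c,z)$, where $i$ is a state, $c\in\mathbb T^k$, $z\in\mathbb T^m$ and
$$|z_i|\ge2|z_\ell|\quad\text{for all }\ell\ne i.$$
Its *size* is $|v|=|z_i|$, and we put $b(v)=\max_{\ell\ne i}|z_\ell|$. The node is *nonzero* if $z\ne0$. In that case $z$ determines $i$, and this will allow steps to be undone.

The *$j$th successor* of $v$ is the triple
$$v^j=(j,\ c+\sigma_{ij},\ z+\alpha e_j).$$
It is *forced* if $c\in G_{ij}$ and $|z_j+\alpha|>2|z_\ell|$ for all $\ell\ne j$. A forced successor is a nonzero node. A node is *fatal* if a finite, possibly empty, chain of forced successors leads from it to a node with the final state.

A *position* is a pair $(v,p)$, where $v$ is a node with a nonfinal state and $p\in\{0,\dots,m\}$. We call $p$ the *index*. With $i$ denoting the state of $v$, the following *moves* are allowed whenever both sides are positions:

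- *skip:* $(v,p-1)\to(v,p)$, if $v^{\pi_i(p)}$ is not forced;
- *down:* $(v,p-1)\to(v^{\pi_i(p)},0)$;
- *up:* $(v^{\pi_i(p)},m)\to(v,p)$.

Here $1\le p\le m$. A *walk* is a sequence of positions joined by moves. Informally, a walk is a depth-first search which may not omit a forced successor and cannot enter the final state.

**Lemma 5.1.** *If $s$ is accepted, then there is $\epsilon_0>0$ with the following property. For each node $v$ with a nonfinal state $i$ and $|v|\le\epsilon_0$, the successors $v^{\pi_i(1)}$ and $v^{\pi_i(m)}$ are forced and fatal.*

*Proof.* The initial register values of accepting paths form a nonempty open set $O\subset\mathbb T^k$. Passing between the initial state and the restart states, we can add to $c$ any vector $(\nu_1\alpha,\dots,\nu_k\alpha)$ with nonnegative integers $\nu_\mu$. These vectors are dense, so by compactness finitely many of them suffice to bring every $c$ into $O$. Hence there is $n_0$ such that from any restart state and any $c$ the final state can be reached in at most $n_0$ steps.

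Given $\epsilon>0$, choose $r\ge1$ with $|r\alpha|\le\epsilon/2$ and put
$$\epsilon'=\tfrac14\min_{1\le n\le r}|n\alpha|\in(0,\epsilon/8].$$
Let $v=(i,c,z)$ be a node with $|v|\le\epsilon'$, and let $c\in G_{ij}$. Then
$$|z_j+n\alpha|\ge3\epsilon'>2|z_\ell|\qquad(1\le n\le r,\ \ell\ne j).$$
Thus $v^j$ is forced. If $j$ is nonfinal, so are the next $r-1$ successors along the loop at $j$. The last node obtained is $(j,c+\sigma_{ij},z+r\alpha e_j)$, and its size is at most $\epsilon$.

Let $\epsilon_0$ be the result of applying the operation $\epsilon\mapsto\epsilon'$ to the number $1$ a total of $n_0+1$ times. From a node of size at most $\epsilon_0$, every path of at most $n_0+1$ steps can then be followed by forced successors until it reaches the final state. By (5.1), the first step may lead to $\pi_i(1)$ or to $\pi_i(m)$. The lemma follows from the choice of $n_0$. ∎

If $v$ and $v^j$ are nonzero nodes, we call $v^j$ a *child* of $v$, and $v$ a *parent* of $v^j$. The child determines $j$, hence $z$, hence $i$ and $c$. So the parent is unique. No node is its own proper descendant, because $\sqrt2$ is irrational. The nonzero nodes therefore form a forest. For a child $v^j$ of $v=(i,c,z)$ we have
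$$b(v^j)=b(v)\ \text{ if }j=i,\qquad b(v^j)=|v|\ge2b(v)\ \text{ if }j\ne i.\tag{5.2}$$

**Lemma 5.2.** *For each $\epsilon>0$ there is $D$ such that a chain of successive children, all of size at least $\epsilon$, has at most $D$ nodes. Consequently:*

1. *each connected set of nodes of size at least $\epsilon$ in the forest is finite;*
2. *a child whose state differs from that of its parent has finitely many descendants.*

*Proof.* By (5.2), after the first change of state along the chain we have $b\ge\epsilon$, and each later change at least doubles $b$. Since $b\le1$, the number of changes is bounded. While the state $i$ is unchanged, $z_i$ advances by $\alpha$ and stays outside the arc $\{|u|<\epsilon\}$. By density and compactness, this can last only for a number of steps bounded in terms of $\epsilon$. This gives $D$.

Assertion 1 follows because a node has at most one parent and at most $m$ children. In assertion 2, if the parent is $v$, then by (5.2) the child and its descendants have size at least $|v|>0$. So assertion 1 applies. ∎

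We say that a walk *completes* a node $w$ if it contains both $(w,0)$ and $(w,m)$.

**Lemma 5.3.** *For a walk all of whose nodes are nonzero, the following assertions hold.*

1. *At successive visits to the same node the index increases by exactly one. In particular, each node is visited at most $m+1$ times.*
2. *If the walk contains $(v,p-1)$ and $(v,p)$, and $v^{\pi_i(p)}$ is forced, then this successor is completed.*
3. *A completed node is not fatal, and no infinite chain of forced successors starts from it.*

*Proof.* We prove assertion 1 by induction on the difference of the times $t<t'$ of the two visits. If $t'=t+1$, the move is a skip and the assertion holds. Otherwise the walk leaves the node along an edge of the forest and returns along the same edge.

If this edge leads to a child, the assertion follows from the definitions of the down and up moves. If it leads to the parent $u$, then the positions at the times $t+1$ and $t'-1$ are $(u,p)$ and $(u,p-1)$ for some $p$. This contradicts the induction hypothesis.

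In assertion 2 the two visits are successive. The move from $(v,p-1)$ must be down, and the return along the same edge is an up move. So the successor is completed.

By assertions 1 and 2, every forced successor of a completed node is completed, within a strictly shorter time interval. Completed nodes have nonfinal states. This proves assertion 3. ∎

A node $(j,c,\alpha e_j)$ with nonfinal $j$ has the infinite chain of forced successors $(j,c,n\alpha e_j)$, $n\ge2$. Hence
$$\text{a walk through nonzero nodes completes no node with }z=\alpha e_j.\tag{5.3}$$

**Lemma 5.4.** *An infinite walk has $z=0$ at only finitely many times.*

*Proof.* Call a *gap* a finite stretch of the walk with $z\ne0$ which is immediately preceded and followed by positions with $z=0$. A gap lies in one tree of the forest. Its first and last nodes have $z=\pm\alpha e_j$ and $z=\pm\alpha e_{j'}$ for some $j,j'$.

A node with $z=\alpha e_j$ has no parent in the forest. The $z$-components of its proper descendants are sums of at least two vectors $\alpha e_\ell$, so they differ from all vectors $\pm\alpha e_\ell$. Hence, if either of the two signs is positive, the first and last nodes of the gap coincide. The gap is then entered by a down move and left by an up move, so it completes this node. This contradicts (5.3).

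Thus every gap is entered by an up move and left by a down move. After a gap the position is $(v,0)$ with $z=0$. By (5.1) its first successor $v^{\pi_i(1)}$ is forced, so the next move is down. This move cannot begin a gap, and therefore $z$ never vanishes again.

Finally, consecutive positions with $z=0$ are joined by skips, so at most $m+1$ of them occur in a row. ∎

**Lemma 5.5.** *An infinite walk exists if and only if $s\notin U$. If (4.1) holds, then there is a walk with $T$ moves.*

*Proof.* Start from $(w,0)$, where $w=(\rho_1,0,\alpha e_{\rho_1})$. At an index less than $m$, move down if the next successor is forced and skip otherwise. At the index $m$, move up to the parent. All nodes visited are obtained from $w$ by chains of forced successors, and by (5.3) the position $(w,m)$ is never reached.

This procedure can be stopped only by a forced successor with the final state. If that happens after $t$ moves, there is an accepting path with at most $t+1$ steps. By Lemma 4.1, we obtain an infinite walk if $s\notin U$, and a walk with $T$ moves if (4.1) holds.

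Now let $s\in U$ and suppose that an infinite walk exists. By Lemma 5.4 we may assume that all its nodes are nonzero. Call a node *small* if its size is at most the number $\epsilon_0$ of Lemma 5.1. Let $D$ be given by Lemma 5.2 for $\epsilon_0$.

*Step 1. Infinitely many small nodes are visited.* Otherwise, since each node is visited finitely often, a tail of the walk contains no small nodes. By Lemma 5.2 this tail has finitely many nodes, contrary to Lemma 5.3.

*Step 2. No small node occurs with index $0$.* From such a position $(v,0)$ the walk must move down to $(w,0)$, where $w=v^{\pi_i(1)}$ is forced and fatal. By (5.1) and Lemma 5.2, $w$ has finitely many descendants. The walk must therefore leave the subtree of $w$, which is possible only from $(w,m)$. So a fatal node is completed, contrary to Lemma 5.3.

*Step 3. The ancestors of the first node.* Let $v_0$ be the first node of the walk. A visited node other than $v_0$ and its ancestors is first reached from its parent, with index $0$. By Steps 1 and 2, $v_0$ has an infinite sequence of successive ancestors $v_1,v_2,\dots$, all of them are visited, and infinitely many are small. Each $v_n$ occurs with index $m$, since the walk moves up to $v_{n+1}$.

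Let $n\ge1$ and let $v_n$ be small, with state $i$. It is first reached from $v_{n-1}$, with some index $p$. If $p<m$, then by Lemma 5.3 the walk contains $(v_n,m-1)$ and $(v_n,m)$, and it completes the fatal node $v_n^{\pi_i(m)}$. This is impossible. So $p=m$, and by (5.1) the states of $v_{n-1}$ and $v_n$ differ.

Let $v_{n'}$ and $v_n$, where $n'<n$, be consecutive small members of the sequence. By the preceding paragraph and (5.2),
$$|v_n|=b(v_{n-1})\le b(v_{n'})\le|v_{n'}|/2.$$
Hence the sizes of the small ancestors tend to zero. On the other hand, $n-n'\le D+1$. So some $z$-coordinates of $v_{n'}$ and $v_n$ differ by $r\alpha$ with $1\le r\le D+1$, and
$$|v_{n'}|+|v_n|\ge\min_{1\le r\le D+1}|r\alpha|>0.$$
This contradiction completes the proof. ∎

## 6. Construction of the game

A *system of rules* is a nonempty finite set $X_0$ in which each $\xi\in X_0$ is assigned two objects:

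- a nonempty compact polytope $P_\xi\subset\mathbb R^n$, independent of $s$, given by finitely many inequalities $\langle a,r\rangle\le\beta$ with $a\in\mathbb Z^n$ and $\beta\in\mathbb Z[\sqrt2]$;
- a vector $h_\xi(s)\in\mathbb R^n$, nonzero for all $s$, whose coordinates are fixed integer combinations of $1,\sqrt2,s_1,\dots,s_d$.

A *run of length $T\le\infty$* is a sequence $\{x_t\}_{0\le t<T}\subset X_0$ for which there are points $r_t$ with
$$r_t\in P_{x_t},\qquad r_{t+1}=r_t+h_{x_t}(s)\qquad(0\le t<T).\tag{6.1}$$

**Lemma 6.1.** *There is a system of rules with the following properties. If $s\in U$, the lengths of its runs are bounded. If $s\notin U$, it has an infinite run. If (4.1) holds, it has a run of length $T$.*

*Proof.* Represent a position by a vector $(i,c,z,p)\in\mathbb R^{k+m+2}$, using any representatives in $[-1,1]$ for the circle coordinates. The *type* of a move consists of its kind and of the states and indices before and after it. There are finitely many types.

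Fix a type. The positions from which this move is allowed are described by finite conjunctions and disjunctions of nonstrict inequalities between integer multiples of expressions $|u|$ and $|u\pm\alpha|$, where $u$ is a circle coordinate. For skips this holds because being forced is a conjunction of strict inequalities. None of these conditions involves $s$.

On $[-1,1]$ these expressions are continuous and piecewise linear, with slopes $\pm1$ and with breakpoints and constant terms in $\mathbb Z[\sqrt2]$. So the representing vectors form a finite union of polytopes of the required kind.

Modulo $2$ in the circle coordinates, the move adds a fixed vector $h(s)$ of the required form. Introduce one rule for each type, each of its nonempty polytopes, and each vector $h(s)+2\nu$. Here $\nu$ ranges over a finite set of integer vectors supported on the circle coordinates, large enough to return these coordinates to $[-1,1]$ for every $s\in[0,1]^d$. The vectors of the rules are nonzero, since a skip changes $p$ and the other moves change a coordinate of $z$ by an irrational number.

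Every walk lifts to a run of the same length, and every infinite run projects to an infinite walk. If there are arbitrarily long runs, then compactness of the polytopes and a diagonal argument give an infinite run. It remains to apply Lemma 5.5. ∎

Fix this system. For $\xi\in X_0$ and $\eta,\eta'\in\mathbb Z^n$ put
$$\psi_s(\xi,\eta,\eta')=\langle\eta',h_\xi(s)\rangle+\min_{r\in P_\xi}\langle\eta'-\eta,r\rangle.$$
If (6.1) holds, then $\psi_s(x_t,y_t,y_{t+1})\le\langle y_{t+1},r_{t+1}\rangle-\langle y_t,r_t\rangle$. Hence, for a run of finite length $T$ and every sequence $y$,
$$\sum_{t<T}\psi_s(x_t,y_t,y_{t+1})\le\langle y_T,r_T\rangle-\langle y_0,r_0\rangle.\tag{6.2}$$
The next lemma shows that finitely many vectors suffice to detect every sequence which is not a run.

**Lemma 6.2.** *There is a natural number $B$ such that the following holds for all $s$ and $T$. If $x_0,\dots,x_{T-1}\in X_0$ is not a run, then there are $y_0,\dots,y_T\in\{-B,\dots,B\}^n$ with $y_0=y_T=0$ and*
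$$\sum_{t<T}\psi_s(x_t,y_t,y_{t+1})>0.$$

*Proof.* Put $w_t=\sum_{t'<t}h_{x_{t'}}(s)$. The conditions $r+w_t\in P_{x_t}$, $0\le t<T$, have no common solution $r$. By Helly's theorem, some $p\le n+1$ of their defining inequalities
$$\langle a_j,r+w_{t_j}\rangle\le\beta_j,\qquad j=1,\dots,p,$$
are inconsistent. By the Farkas lemma, the cone $\{\lambda\in\mathbb R^p_+:\sum_j\lambda_ja_j=0\}$ contains a vector with
$$\sum_j\lambda_j\big(\langle a_j,w_{t_j}\rangle-\beta_j\big)>0.\tag{6.3}$$
This cone is generated by finitely many integer vectors, and we may take $\lambda$ to be one of them. Only finitely many tuples $(a_1,\dots,a_p)$ can occur. Fixing the generators for each tuple in advance, we get $\sum_j\lambda_j\|a_j\|_\infty\le B$, with $B$ independent of $s$, $T$ and $x$.

Define $y_t=-\sum_{j:\,t_j<t}\lambda_ja_j$. Then $y_0=y_T=0$ and
$$\sum_{t<T}\langle y_{t+1},h_{x_t}(s)\rangle=-\sum_j\lambda_j\langle a_j,w_T-w_{t_j}\rangle=\sum_j\lambda_j\langle a_j,w_{t_j}\rangle.$$
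Moreover,
$$\min_{r\in P_{x_t}}\langle y_{t+1}-y_t,r\rangle\ge-\sum_{j:\,t_j=t}\lambda_j\beta_j.$$
Summing over $t$ and using (6.3), we obtain the assertion. ∎

Let $x_*$ be a new symbol, and set
$$X=X_0\cup\{x_*\},\qquad Y=\{-B,\dots,B\}^n,\qquad y_*=0.$$
Define
$$f_s(\xi,\xi',\eta,\eta')=\begin{cases}\psi_s(\xi,\eta,\eta'),&\xi\in X_0,\\ \mathbf 1_{\{\xi'\ne x_*\}}-\mathbf 1_{\{\eta\ne0\}},&\xi=x_*.\end{cases}\tag{6.4}$$
This function is affine in $s$. Its coefficients lie in $\mathbb Q(\sqrt2)$, because the coordinates of the vertices of the polytopes do.

**Proposition 6.3.** *The family (6.4) is admissible and realizes $[0,1]^d\setminus U$. If (4.1) holds, then some $(f_s)$-optimal pair on $[0,T]$ avoids the turnpike. The same is true for a positive integer multiple of the family which is defined over $\mathbb Z[\sqrt2]$.*

*Proof.* Write $f=f_s$ and $I=I^f$.

*Admissibility.* For all values of the arguments,
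$$f(x_*,x_*,\eta,\eta')\le0=f_*\le f(\xi,\xi',0,0).\tag{6.5}$$
Hence $f\in\mathcal A_*$. If $(\bar\xi,\bar\eta)\in S(f)$, then
$$f(\bar\xi,\bar\xi,\eta,\eta)\le f(x_*,x_*,\bar\eta,\bar\eta)=-\mathbf 1_{\{\bar\eta\ne0\}}\quad\text{for all }\eta\in Y.$$
Taking $\eta=0$ gives $\bar\eta=0$. If $\bar\xi\in X_0$, the left side equals $\langle\eta,h_{\bar\xi}(s)\rangle$, which is positive for some $\eta\in Y$. So $\bar\xi=x_*$.

*Runs give optimal pairs.* Let $x_0,\dots,x_{T-1}$ be a run and let $x_T\in X_0$ be arbitrary. Then $I_{0,T}(x,0)=0$. By (6.5) the first player cannot decrease this value. By (6.2) the second player cannot increase it with $y_0=y_T=0$. So $(x,0)$ is optimal and avoids the turnpike. By Lemma 6.1 such a pair exists on $[0,\infty)$ if $s\notin U$, and on $[0,T]$ if (4.1) holds.

*Property (STP) for $s\in U$.* Choose $\tau$ such that there is no run of length $\tau$. Since $X_0^\tau$ is finite, there is $\gamma\in(0,1]$ such that Lemma 6.2 gives a sum of at least $\gamma$ for every word in $X_0^\tau$. Choose an integer $J>8\|f\|/\gamma$ and put $L=J\tau$.

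Suppose that an optimal pair $(x,y)$ on $[0,L]$ never equals $(x_*,0)$. Divide $[0,L)$ into $J$ blocks of length $\tau$, and let $J_1$ of them contain no time with $x_t=x_*$. On each of these blocks define $y'$ by Lemma 6.2, and put $y'=0$ elsewhere. By (6.5), $I_{0,L}(x,y')\ge J_1\gamma$. Each remaining block contains a time with $y_t\ne0$, so $I_{0,L}(x_*,y)\le-(J-J_1)$. Therefore
$$I_{0,L}(x,y')-I_{0,L}(x_*,y)\ge J\gamma>8\|f\|,$$
contrary to (1.1).

It follows that an optimal pair on $[0,2L]$ equals $(x_*,0)$ at some times $a\le L$ and $b\ge L$. If $a<b$, optimality on $[a,b]$ gives
$$\#\{t\in[a,b):x_t=x_*\ne x_{t+1}\}=I_{a,b}(x,0)\le I_{a,b}(x_*,y)=-\#\{t\in[a,b):y_t\ne0\}.$$
Both sides vanish, so the pair is constant on $[a,b]$. In all cases $(x_L,y_L)=(x_*,0)$, and (STP) holds.

Finally, multiplication by a common denominator of the coefficients preserves admissibility and does not change the optimal pairs. ∎

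## 7. Proof of Theorem 1.4

Let $B_1,B_2,\dots$ be a computable list of all boxes in $\mathbb R^d$ in which each box occurs infinitely often. For integers $n\ge1$ and $j\ge0$ put
$$V_{n,j}=\big(4^{-n}(4j+\tfrac12),\ 4^{-n}(4j+\tfrac32)\big).$$
Apply Proposition 6.3, in dimension $d+1$, to the family of all boxes $B_n\times V_{n,j}$, and denote their union by $U$. We obtain finite sets $X$, $Y$ and an admissible family $f_{(s,\theta)}$, all depending only on $d$.

Given $K$ and $\phi$, set
$$E=\{n\ge1:\ B_n\cap K=\emptyset\text{ and }\phi\le4^n\text{ on }B_n\cap[0,1]^d\},\qquad\theta=\sum_{n\in E}4^{-n}.$$
Modulo $4$, the number $4^n\theta$ lies in $[1,4/3]$ if $n\in E$ and in $[0,1/3]$ otherwise. So $\theta\in\bigcup_jV_{n,j}$ if and only if $n\in E$. Hence $(s,\theta)\in U$ if and only if $s\in B_n$ for some $n\in E$.

For $s\in[0,1]^d$ the last condition is equivalent to $s\notin K$. Indeed, $K$ is closed, $\phi$ is locally bounded, and every box occurs with arbitrarily large indices. Thus the admissible family $s\mapsto f_{(s,\theta)}$ realizes $K$.

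Let $s\notin K$. If $(s,\theta)\in B_n\times V_{n,j}$, then $n\in E$, and the last side of this box has length $4^{-n}\le1/\phi(s)$. So (4.1) holds with $T=\phi(s)$, and Proposition 6.3 gives the required optimal pair. This proves Theorem 1.4.

## 8. Proof of Theorem 1.5

By Proposition 6.3, each effectively closed set is realized by an admissible family defined over $\mathbb Z[\sqrt2]$.

Conversely, let such a family realize $K$. In the notation of Section 2, let $\gamma_L(s)$ be the minimum of $1$ and of the numbers $\Gamma^{f_s}_{0,2L}(x,y)$ with $(x_L,y_L)\ne(x_*,y_*)$. Then $s\notin K$ if and only if $\gamma_L(s)>0$ for some $L$.

The function $\gamma_L$ can be evaluated exactly at rational points. For a fixed natural number $\kappa\ge4\sum_{j=1}^d\|g_j\|$, it is $\kappa L$-Lipschitz in the maximum norm. Enumerate the open cubes with rational center $s\in[0,1]^d$ and rational half-side $r>0$ such that $\gamma_L(s)>\kappa Lr$ for some $L$. Their union meets $[0,1]^d$ exactly in the complement of $K$. This proves Theorem 1.5.

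## 9. Proofs of Theorem 1.6 and Corollary 1.7

*Proof of Theorem 1.6.* Fix a recursively enumerable set $E\subset\{2,3,\dots\}$ which is not recursive, and an algorithm enumerating it. For $n\in E$ let $t(n)\ge1$ be the step at which $n$ first appears, and put $r_n=1/(4n^2t(n))$. Let $\mathcal B$ consist of the intervals $(1/n-r_n,1/n+r_n)$, $n\in E$.

The closed intervals with centers $1/n$ and radii $1/(4n^2)$, $n\ge2$, are pairwise disjoint. So for $n\ge2$ we have $1/n\in U$ if and only if $n\in E$, and $1/n+r_n\notin U$ for $n\in E$.

Let $f_s=g_0+sg_1$ be the family defined over $\mathbb Z[\sqrt2]$ given by Proposition 6.3. Put
$$F_n=nf_{1/n}=ng_0+g_1\in\mathcal A_*.$$
This function is computable from $n$ and has height at most $H_0n$, where $H_0$ is a fixed natural number. If $n\in E$, then $F_n$ has (STP), and hence (TP). If $n\notin E$, it has neither. This proves assertion 1.

Let $\Phi$ be computable. There are infinitely many $n\in E$ with $t(n)>\Phi(H_0n)$, since otherwise $E$ would be recursive. Take such an $n$ with $n\ge\|g_1\|$, and put
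$$H=H_0n,\qquad f=F_n,\qquad g=nf_{1/n+r_n}.$$
The only interval of $\mathcal B$ containing $1/n$ has length $2r_n\le1/\Phi(H)$. By Proposition 6.3, some $(f)$-optimal pair on $[0,\Phi(H)]$ avoids the turnpike. Also $N(g,0)=\infty$ and
$$\|g-f\|=nr_n\|g_1\|\le1/t(n)\le1/\Phi(H).$$
This proves assertion 2. ∎

*Proof of Corollary 1.7.* Let $\mathcal M_n$ consist of the $Y\times Y$ matrices
$$A_\xi(\eta,\eta')=F_n(\xi,\xi,\eta,\eta'),\qquad\xi\in X_0.$$
Up to a common positive factor, their entries are $\psi_{1/n}(\xi,\eta,\eta')$. The choice $y=0$ shows that $\rho(\mathcal M_n)\ge0$.

If $n\notin E$, there is an infinite run. The points in (6.1) are then bounded, and (6.2) gives $\rho(\mathcal M_n)=0$. If $n\in E$, there is $\tau$ such that no run has length $\tau$. Applying Lemma 6.2 on consecutive blocks of length $\tau$ gives $\rho(\mathcal M_n)>0$. Since $E$ is not recursive, the corollary follows. ∎
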